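# Memory, Speed, and Accuracy of Fixed Structure Automata in a Multi-Teacher Environment

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An automaton must find the better of two actions from the responses of $n$ independent teachers. The teachers agree on which action is better, but may be arbitrarily harsh or benign. Their penalty probabilities for the two actions differ, in an unknown order, by at least $g_1,\dots,g_n\in[0,1/4]$, with mean $\Delta>0$. Fix an error level $\varepsilon\le 1/100$, and let the learning time $T$ be at least a fixed power of $1/(\varepsilon\Delta)$. We show that the least number of states of a stochastic fixed structure automaton for this task is, up to factors depending only on $\varepsilon$,**

$$1+\frac{1}{\Delta\sqrt{n\min\{n,\log T\}}}+\frac{\log(1/\Delta)}{\log\log T}.$$

**In particular, no number of teachers allows a bounded memory to learn in time polynomial in $1/\Delta$. Deterministic automata obey the same law when all penalty probabilities lie in $[1/4,3/4]$ and $n$ exceeds a fixed multiple of $\log(1/(\varepsilon\Delta))$.**

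## I. Introduction

THE FINITE automata of Tsetlin [1] learn from the rewards and penalties of a single teacher. Koditschek and Narendra [2] placed such an automaton before several teachers who need only agree on the correct action. Among two-state threshold strategies, they found the most expedient to be the one that changes its action only after a unanimous penalty. Each new teacher makes this strategy more accurate, but also makes unanimity rarer, so that learning becomes extremely slow. They asked whether accuracy gained from more teachers must be paid for in speed. They also suggested that memory schemes acting on the whole vector of responses might do better than the known ones.

The limiting accuracy of a finite memory is understood from the work of Hellman and Cover [3], [4], who place no restriction on time. Cover, Freedman, and Hellman [5] restricted time in a test between two known Gaussian distributions, and found error exponents of order $\sqrt{\log T}$. Multi-teacher environments were later studied with variable structure automata [6], whose memory is a real vector. The survey [7] describes how little is known about the joint dependence on memory and time, even for simple inference problems.

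The environment of [2] has two difficulties that a test between known distributions does not. The automaton does not know which teachers are good. Nor does it know how harsh they are, so that a given number of penalties means nothing until it has been compared with the number earned by the other action. This raises several questions. How many states does an extra teacher save? Is one good teacher hidden among useless ones worth more than many poor teachers? If the teachers are so numerous that their average response is practically free of noise, can a small automaton learn quickly?

We answer these questions by finding the least possible number of states up to a constant factor, at a fixed error level and for all learning times above a polynomial threshold. Up to about $\log T$ teachers can be used in full. Further teachers contribute only through the square root of their number, and eventually they stop helping. Moreover, only the sum of the teachers' gaps matters, and not its distribution among them.

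Section II formulates the problem, and Section III illustrates it with two states. Section IV presents the general results, and Section V treats deterministic strategies. Formal statements and proofs are in the Appendix, whose propositions and corollaries are cited as P.1, C.1, and so on.

## II. The Problem

An automaton $\mathscr A$ has $N$ states, divided into nonempty sets $U$ and $\bar U$ in which it performs $\alpha$ and $\bar\alpha$, respectively. After each action it receives a vector $\beta\in B^n=\{0,1\}^n$ and changes state according to a stochastic matrix $F^\beta$. These matrices are arbitrary, but do not vary with time. The automaton is *deterministic* if all their entries are $0$ or $1$.

Teacher $i$ responds with a penalty ($\beta_i=1$) with probability $c_i$ after $\alpha$, and with probability $\bar c_i$ after $\bar\alpha$. Given the action, the responses are independent of one another and of the past. Write $p_c(\beta)=\prod_i c_i^{\beta_i}(1-c_i)^{1-\beta_i}$. The state is then a Markov chain with

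$$P_{uv}=\sum_{\beta}p_c(\beta)F^\beta_{uv}\qquad(u\in U), \tag{1}$$

and with $\bar c$ in place of $c$ when $u\in\bar U$.

The teachers *agree* if $c_i\ge\bar c_i$ for all $i$, in which case $\bar\alpha$ is correct, or if $c_i\le \bar c_i$ for all $i$, in which case $\alpha$ is correct. A *gap profile* is a nonzero vector $g\in[0,1/4]^n$, and $\Delta=\frac1n\sum_i g_i$ is its mean. The class $D(g)$ consists of the agreeing teacher sets for which $|c_i-\bar c_i|\ge g_i$ for all $i$, after some renumbering of the teachers. The subclass in which all penalty probabilities lie in $[1/4,3/4]$ is denoted $D_0(g)$.

Let $\delta(t)$ be the probability of the wrong action at time $t$. We say that $\mathscr A$ *learns* a class with error $\varepsilon$ in time $T$ if a chosen one of the following criteria holds for every teacher set in the class:

$$\frac1T\sum_{t=0}^{T-1}\delta(t)\le\varepsilon\quad\text{from a designated initial state;} \tag{2}$$

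$$\delta(t)\le\varepsilon\quad\text{for all }t\ge T\text{ and all initial states.} \tag{3}$$

The first counts mistakes, and the second measures recovery after a change of environment. All our results hold for both.

Let $N^*=N^*(g,\varepsilon,T)$ be the least number of states with which $D(g)$ can be learned. The design may depend on $g$, $\varepsilon$, and $T$. Throughout, $0<\varepsilon\le1/100$, logarithms are natural, and

$$\lambda=\log(1/\varepsilon),\qquad \rho=\frac{\log T}{\lambda},\qquad \ell=\min\{n,\log T\}.$$

## III. The Two-State Automaton

### A. A Simple Strategy

Suppose that the automaton changes its action with probability $f(\beta)$, and write $f(c)$ for the mean of $f$ under $p_c$. The limiting odds in favor of $\bar\alpha$ are $f(c)/f(\bar c)$. The second eigenvalue lies at distance $f(c)+f(\bar c)$ from unity. For $c\ge\bar c$, the *unanimity strategy* of [2] has odds

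$$\prod_i \frac{c_i}{\bar c_i}\ \ge\ e^{n\Delta}. \tag{4}$$

A constant total gap $n\Delta$ therefore suffices for high accuracy. On $D_0(g)$, however, the eigenvalue is within $2(3/4)^n$ of unity.

### B. Rate of Convergence

A different choice of $f$ does not remove the difficulty when $\Delta$ is small. Consider identical teachers at the penalty levels $x_j=1/4+j\Delta$, for $0\le j\le L=\lfloor 1/(2\Delta)\rfloor$. If the limiting error is at most $\varepsilon$ for each pair of adjacent levels, the mean of $f$ grows by a factor of at least $(1-\varepsilon)/\varepsilon$ from each level to the next. Since $f\le1$, the eigenvalue for the most benign pair is within $2\big(\varepsilon/(1-\varepsilon)\big)^{L-1}$ of unity. This holds for every $n$.

The automaton thus has two tasks. It must *amplify* a small difference, and it must *calibrate* itself to an unknown harshness. With more states, these tasks turn out to have separate costs, which add.

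## IV. The $N$-State Automaton

### A. Central Results of the Analysis

There is an absolute constant $C_0$ such that, for every $n$, every gap profile, and every $T\ge(\varepsilon\Delta)^{-C_0}$,

$$N^*\ \asymp\ 1+\frac{1}{\Delta\sqrt{n\ell}}+\frac{\log(1/\Delta)}{\log\log T}. \tag{5}$$

The implied constants depend only on $\varepsilon$. This is the main theorem, P.6.

For equal gaps, P.6 also gives the dependence on accuracy. With absolute constants,

$$N^*\ \asymp\ 1+\frac{\lambda}{\Delta\sqrt{n\ell}}+\frac{\log(1/\Delta)}{\log\rho}, \tag{6}$$

provided in addition that $\rho\ge\sqrt{\log(1/\Delta)}$. Without this proviso, our upper and lower bounds may differ by a factor of order $\log\log(1/\Delta)$.

### B. The Cost of Amplification

A transition that is not extremely rare cannot be sensitive to many teachers. This is a form of the level-one inequality, for which we use the entropy argument of [8]. There are, however, about $N^2$ transitions, and different ones could attend to different teachers.

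Entrywise sensitivities of a stationary distribution were found by Thiede, Van Koten, and Weare [9]. P.2 is a variant of their bound in terms of effective resistance. In this form the sensitivities have total weight only $2(N-1)$. An adversary can then hand out the gaps one at a time, each to the remaining teacher to whom the automaton is paying least attention. This gives the middle term of (5) for every profile (P.3).

### C. The Cost of Calibration

P.4 shows that, for any number of teachers and any $T\ge\max\{N,1/\varepsilon\}$, learning requires

$$\log T\ >\ N^{-30}\,(4\Delta)^{-1/(N-1)}\log(1/\varepsilon). \tag{7}$$

The closest earlier argument is that of Dwork and Stockmeyer [10], who classify Markov chains by rounding every transition probability on a logarithmic scale. Here that method would give an exponent of order $1/N^2$. We instead contract cycles of the stationary flow, in the spirit of Edmonds' algorithm [11], and show that only $N-1$ scales need to be recorded. The resulting order $1/N$ of the exponent is correct (C.3).

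### D. A Strategy of Optimal Order

The automaton of P.5 is built from *races*. In a race it tries the two actions at random until one of them triggers a rare exit. The use of rare events to compare numbers goes back to Freivalds [12]. Digit-by-digit comparison by parties with no private memory appears in the garden-hose model [13].

The range of the penalty count is cut into cells wider than its fluctuations. A sequence of races compares the cell numbers of the two actions one digit at a time, although neither number is ever stored. If the cells coincide, a counter driven by further races amplifies the remaining difference. The counter does not need to know which cell is involved. This is why the two costs add rather than multiply.

### E. Convergence Rate and the Value of a Teacher

Suppose that one unidentified teacher has gap at least $1/4$, and that the others are known only not to disagree. In the range of (5), the required memory is of order $1+\sqrt{n/\log T}$ (C.1). Uninformative teachers leave the limiting accuracy of the unanimity strategy unchanged, but they become costly once time is limited.

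The question of [2] can also be answered in its original terms of expedience and eigenvalues. An ergodic $N$-state automaton that is always at least as expedient as the unanimity strategy has, for some teacher set, a nontrivial eigenvalue within $O(N)\exp(-\Omega(n/N^2))$ of unity (C.2). Exponential slowness in $n$ is therefore shared by all such schemes of bounded memory.

## V. Deterministic Strategies

For the two-state strategies of [2], randomization does not improve expedience. The automaton of P.5 uses randomization heavily, but a large set of noisy teachers can supply it. The response vector carries far more randomness than its penalty count, and this surplus can be used without adding a state.

P.7 shows that (5) remains true for deterministic automata on $D_0(g)$, once $n$ exceeds a fixed multiple of $\log(1/(\varepsilon\Delta))$. The transition table is obtained by an existence argument.

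## VI. Conclusion

For two actions and independent agreeing teachers, we have determined the order of the memory needed to reach a fixed accuracy in any time above a polynomial threshold. It is the sum of an amplification cost, which more teachers of the same mean gap reduce, and a calibration cost, which they do not.

The leading constants remain open, including the exact exponent in (7). So do the case of learning times below the threshold and the factor $\log\log(1/\Delta)$ noted after (6). It would also be of interest to find the corresponding law for teachers who disagree.

## Appendix

We use Pinsker's inequality, Hoeffding's inequality and lemma [14], and the following classical facts.

*Networks* [15]. Consider a connected network on $N$ vertices with conductances $\gamma_{uv}$ and effective resistances $r_{uv}$. Every real function $\psi$ satisfies Dirichlet's principle,

$$(\psi_u-\psi_v)^2\le r_{uv}\sum_{\{y,z\}}\gamma_{yz}(\psi_y-\psi_z)^2 .$$

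Foster's theorem states that $\sum_{\{u,v\}}\gamma_{uv}r_{uv}=N-1$.

*Markov chain tree theorem* [16]. Given positive transition rates between distinct states, the invariant mass of a state $z$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the rates on the tree.

A *circulation* is a nonnegative flow on directed arcs whose inflow equals its outflow at every vertex. The unit vector at $u$ is $\mathbf e_u$.

**Proposition 1:** Suppose that an $N$-state automaton learns $D_0(g)$ with error $\varepsilon$ in time $T\ge\max\{N,1/\varepsilon\}$. Then there is an $N$-state automaton with all $F^\beta_{uv}\ge T^{-4}$ whose stationary probability of the wrong action is at most $\sqrt\varepsilon$ throughout $D_0(g)$.

*Proof:* Under (2) let $\eta=\lambda/T$. Under (3) let $\eta=\varepsilon/T$, and designate any state as initial. Let $\nu$ be the distribution that chooses the initial state with probability $1-\varepsilon$ and a uniformly random state otherwise. Modify the automaton so that at each step, with probability $\eta$, it restarts from $\nu$. All entries are now at least $\eta\varepsilon/N\ge T^{-4}$.

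The new stationary distribution is $\eta\sum_{t\ge0}(1-\eta)^t\nu P^t$. Its error is at most

$$\varepsilon+\eta\sum_{t\ge 0}(1-\eta)^t\delta(t).$$

Split the sum at $t=T$. The bound becomes $(\lambda+2)\varepsilon$ under (2) and $3\varepsilon$ under (3). Both are at most $\sqrt\varepsilon$ for $\varepsilon\le1/100$. ∎

**Proposition 2:** Let $P$ be a positive $N\times N$ stochastic matrix with stationary distribution $\pi$. There are weights $\omega_{uv}\ge0$ $(u\ne v)$, with sum $2(N-1)$, having the following property. If $P'$ is a positive stochastic matrix with stationary distribution $\pi'$, and

$$\chi=\sum_{u\ne v}\omega_{uv}\left|\frac{P'_{uv}}{P_{uv}}-1\right|<1,$$

then $|\pi'_z/\pi_z-1|\le\chi/(1-\chi)$ for every state $z$.

*Proof:* The flow $\phi_{uv}=\pi_uP_{uv}$ is a circulation. Take conductances $\gamma_{uv}=(\phi_{uv}+\phi_{vu})/2$, and let $\omega_{uv}=\phi_{uv}r_{uv}$. Foster's theorem gives the stated sum.

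Define $(\mathcal L\psi)_z=\sum_y\phi_{yz}(\psi_z-\psi_y)$. If $\psi$ is not constant, then $\mathcal L\psi$ is positive at a maximum of $\psi$ and negative at a minimum. The kernel of $\mathcal L$ thus consists of the constants, and its range consists of the vectors with sum zero.

For $u\ne v$, let $\psi=\psi^{uv}$ be the solution of $\mathcal L\psi=\mathbf e_v-\mathbf e_u$ with $\pi$-mean zero. Its maximum is at $v$ and its minimum is at $u$. Because $\phi$ is a circulation,

$$\psi_v-\psi_u=\sum_z\psi_z(\mathcal L\psi)_z=\sum_{\{y,z\}}\gamma_{yz}(\psi_y-\psi_z)^2\ge\frac{(\psi_v-\psi_u)^2}{r_{uv}}.$$

Hence $\|\psi^{uv}\|_\infty\le \psi_v-\psi_u\le r_{uv}$.

Now put $h=\pi'/\pi$ and $a_{uv}=P'_{uv}/P_{uv}-1$. The rows of $P'-P$ sum to zero, so

$$\mathcal Lh=\pi'(P'-P)=\sum_{u\ne v}h_u\phi_{uv}a_{uv}(\mathbf e_v-\mathbf e_u).$$

Since $h-1$ has $\pi$-mean zero, it equals $\sum_{u\ne v}h_u\phi_{uv}a_{uv}\psi^{uv}$. Therefore

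$$\|h-1\|_\infty\le\chi\|h\|_\infty\le\chi\,(1+\|h-1\|_\infty),$$

which is the assertion. ∎

**Proposition 3:** Under the hypotheses of P.1,

$$N\ge\frac1{96\,\Delta\sqrt{n\ell}}.$$

If all $g_i$ equal $\Delta$, then $N\ge\lambda/(48\,\Delta\sqrt{n\ell})$.

*Proof:* We work with the automaton furnished by P.1.

i) *Sensitivity of one transition:* Fix $u\in U$, a state $v$, and $c\in[1/4,3/4]^n$. Define the distribution $Q(\beta)=p_c(\beta)F^\beta_{uv}/P_{uv}$, and let $q_i=Q\{\beta_i=1\}$. Differentiating (1) with respect to $c_i$ gives

$$\partial_i\log P_{uv}=\frac{q_i-c_i}{c_i(1-c_i)},$$

which is at most $4$ in absolute value.

Since $Q/p_c\le T^4$, the relative entropy of $Q$ with respect to $p_c$ is at most $4\log T$. Since $p_c$ is a product measure, this relative entropy is at least the sum of those of the marginals. Pinsker's inequality then gives $\sum_i(q_i-c_i)^2\le2\log T$. Using $c_i(1-c_i)\ge3/16$, we obtain

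$$\|\nabla\log P_{uv}\|_2\le8\sqrt\ell .$$

With the weights of P.2 for the current teacher set, define

$$\xi_i=\sum_{u\in U,\ v\ne u}\omega_{uv}\,|\partial_i\log P_{uv}|.$$

The triangle inequality yields

$$\|\xi\|_2\le16N\sqrt\ell. \tag{8}$$

ii) *Arbitrary profiles:* Order the gaps so that $g_1\ge\dots\ge g_n$, and start from $c=\bar c=(1/2,\dots,1/2)$. Exchanging the names of the actions if necessary, we may assume that $\pi(U)\ge1/2$ there.

At step $k=1,\dots,n$ there are $n-k+1$ teachers who have not yet been altered. By (8), applied at the current teacher set, one of them has $\xi_i\le16N\sqrt{\ell/(n-k+1)}$. Raise that teacher's $c_i$ by $g_k$. As (1) is affine in $c_i$, the quantity $\chi$ of P.2 for this step is exactly $\chi_k=g_k\xi_i$. By Chebyshev's inequality for oppositely ordered sequences,

$$\sum_k\chi_k\le16N\sqrt\ell\,\sum_k\frac{g_k}{\sqrt{n-k+1}}\le16N\sqrt\ell\;\Delta\sum_{k=1}^n\frac1{\sqrt k}\le32N\Delta\sqrt{n\ell}.$$

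Suppose that the right side is at most $1/3$. Then P.2 shows that at the end

$$\pi(U)\ge\tfrac12\prod_k\left(1-\tfrac32\chi_k\right)\ge\tfrac14 .$$

But the final teacher set lies in $D_0(g)$, with $\alpha$ the wrong action, so $\pi(U)\le\sqrt\varepsilon\le1/10$. This contradiction proves the first bound.

iii) *Equal gaps:* From the same starting point, set every $c_i$ equal to $1/2+s$ and let $s$ increase from $0$ to $\Delta$. Applying P.2 to increments tending to zero, and using (8),

$$\left|\frac{d}{ds}\log\pi(U)\right|\le\sum_i\xi_i\le16N\sqrt{n\ell}.$$

Along this path $\log\pi(U)$ falls by at least $\lambda/2-\log2\ge\lambda/3$. The second bound follows. ∎

**Proposition 4:** Under the hypotheses of P.1,

$$\frac1{4\Delta}<(N^{30}\rho)^{N-1}.$$

*Proof:* We again use the automaton of P.1. Put $K=e^{\lambda/(4N)}$, and note that $\rho\ge1$.

i) *Levels:* Begin with $x^0=(1/4,\dots,1/4)$. Obtain $x^{j+1}$ from $x^j$ by adding a rearrangement of $g$ in which larger gaps go to smaller coordinates. By induction, any two coordinates of $x^j$ differ by at most $1/4$. Their mean is $1/4+j\Delta$, so $x^j\in[1/4,3/4]^n$ for $j\le1/(4\Delta)$.

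This gives more than $1/(4\Delta)$ vectors, which we call levels. For any two distinct levels $x,y$, the teacher set $(c,\bar c)=(x,y)$ lies in $D_0(g)$. We shall give each level a signature and show that no two levels can share one.

ii) *Contraction:* Fix a level $x$. Let $\pi^x$ be the stationary distribution when $c=\bar c=x$, and let $\phi^x_{uv}=\pi^x_uP_{uv}$ for $u\ne v$. This is a circulation with values in $[T^{-8},1]$.

Start with the partition of the states into singleton blocks. At stage $k$, let $m_k$ be the largest flow on an arc joining two different blocks. Contracting the blocks leaves a circulation on fewer than $N^2$ arcs. It is therefore a sum of at most $N^2$ flows around simple directed cycles, and one of these cycles carries at least $m_k/N^2$. *Mark* the arcs of that cycle and merge its blocks. Repeat until one block remains.

There are at most $N-1$ stages, and $m_k$ is nonincreasing. A cycle of length $j\ge 2$ reduces the number of blocks by $j-1\ge j/2$. Hence at most $2N-2$ arcs are marked, and at most $2N-2$ proper blocks ever occur, singletons included. By induction, every block is strongly connected by the marked arcs inside it.

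For a proper block $X$, let $k(X)$ be the stage at which it is merged, and let $X^+$ be the resulting block. Let $\hat m_k$ be the least integer power of $K$ that is at least $m_k$. Let $J^x(X)$ be the net flow of $\phi^x$ out of $X$, counting only arcs whose tails lie in $U$. Then $|J^x(X)|\le N^2\hat m_{k(X)}$.

iii) *Signatures:* The signature of $x$ consists of the following data.

| Data | Number of possibilities, at most |
|---|---|
| the marked arcs and their stages | $(N^3)^{2N-2}$ |
| the numbers $\hat m_k$ | $(33N\rho)^{N-1}$ |
| the integers $\lfloor 2N^4J^x(X)/\hat m_{k(X)}\rfloor$ | $(5N^6)^{2N-2}$ |
| whether $\pi^x(U)\ge1/2$ | $2$ |

The first item determines the blocks. The second count holds because $[T^{-8},1]$ contains at most $32N\rho+1$ powers of $K$. Since $N\ge2$, the number of signatures is at most

$$(1650N^{19}\rho)^{N-1}\le(N^{30}\rho)^{N-1}.$$

iv) *Splicing two levels:* Suppose that distinct levels $x,y$ have the same signature. Let $P$ now be the transition matrix for $(c,\bar c)=(x,y)$, and let $\pi$ be its stationary distribution. Define $\mu=\pi^x$ on $U$ and $\mu=\pi^y$ on $\bar U$. The flow $\phi_{uv}=\mu_uP_{uv}$ equals $\phi^x_{uv}$ for $u\in U$, and $\phi^y_{uv}$ for $u\in\bar U$. We shall turn it into a circulation by a small change.

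Let $d_u$ be the net outflow of $\phi$ at $u$, and put $d(X)=\sum_{u\in X}d_u$. Since $\phi^y$ is a circulation, its arcs with tails in $\bar U$ carry net flow $-J^y(X)$ out of $X$. Thus

$$|d(X)|=|J^x(X)-J^y(X)|\le\frac{\hat m_{k(X)}}{2N^4}. \tag{9}$$

Choose a state $v_X$ in each block $X$. Telescoping over the blocks that contain a given state, and using $\sum_ud_u=0$, we find

$$d=\sum_{X\text{ proper}}d(X)\,\big(\mathbf e_{v_X}-\mathbf e_{v_{X^+}}\big).$$

Cancel the term belonging to $X$ by adding flow $|d(X)|$ along a simple path of marked arcs inside $X^+$. The path runs from $v_{X^+}$ to $v_X$ if $d(X)>0$, and from $v_X$ to $v_{X^+}$ otherwise.

Each arc of this path was marked no later than stage $k(X)$. It therefore carries at least $\hat m_{k(X)}/(KN^2)$ in both $\phi^x$ and $\phi^y$, and hence in $\phi$. By (9), the addition raises its flow by a fraction at most $K/(2N^2)$. Summing over the blocks produces a circulation $\phi'$ with

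$$\phi\le\phi'\le(1+K/N)\,\phi .$$

Consequently $\mu$ is invariant for the rates $\phi'_{uv}/\mu_u$, which lie between $P_{uv}$ and $(1+K/N)P_{uv}$. By the tree theorem, used as in [17], the ratios $\pi(U)/\pi(\bar U)$ and $\pi^x(U)/\pi^y(\bar U)$ differ by a factor of at most

$$(1+K/N)^{N-1}\le K^N(1+1/N)^N\le e^{1+\lambda/4}.$$

v) *Contradiction:* If $\pi^x(U)$ and $\pi^y(U)$ are both at least $1/2$, name the two levels so that $x$ is the higher. If both are below $1/2$, name them so that $x$ is the lower. In either case, the odds under $\pi$ in favor of the wrong action are at least $e^{-1-\lambda/4}$. By P.1 they are at most $\frac{10}9e^{-\lambda/2}$. This forces $\lambda/4\le1+\log(10/9)<1.11$, whereas $\lambda/4\ge(\log 100)/4>1.15$.

The signatures are therefore distinct, and the proposition follows from i) and iii). ∎

**Proposition 5:** There are absolute constants $C_0,C_1$ with the following property. If $T\ge(\varepsilon\Delta)^{-C_0}$, some automaton satisfies both (2) and (3) on $D(g)$ with error $\varepsilon/2$. Its number of states is at most $T$, and at most

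$$C_1\left[1+\frac{\lambda}{\Delta\sqrt{n\ell}}+\frac{\log(1/\Delta)}{\log\rho}\right].$$

*Proof:* All estimates below hold once $C_0$ is large enough. Note that $\rho\ge C_0$ and $1/(\varepsilon\Delta)\ge400$.

i) *Parameters:* Set

$$w=\max\{\sqrt{n\log T},\,n\Delta\},\qquad\theta=\min\Big\{1,\frac{\log T}{120w}\Big\},\qquad M=\Big\lceil\frac{4\lambda}{\theta n\Delta}\Big\rceil,$$

$$H=\varepsilon^{-2}\log T,\qquad b=\Big\lfloor\frac{\log T}{20\log H}\Big\rfloor,\qquad k=\Big\lceil\frac{\log(1/\Delta)}{\log b}\Big\rceil .$$

Since $\log H\le\lambda(3+\log\rho)$, we have $b\ge\sqrt\rho$. Also $1/\theta\le1+120w/\log T$. Hence

$$k\le1+\frac{2\log(1/\Delta)}{\log\rho},\qquad M\le1+\frac{4\lambda}{n\Delta}+\frac{480\lambda}{\Delta\sqrt{n\log T}}+\frac{480}{\rho}. \tag{10}$$

Moreover $w\le n\log T$, which gives $\theta n\Delta\ge\Delta/120$. We then have

$$k\le\log T,\qquad M\le T^{0.01},\qquad H^{2b}\le T^{0.1},\qquad e^{12\theta w}\le T^{0.1}. \tag{11}$$

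The automaton uses only the count $s=\sum_i\beta_i$. Its mean is $\mu=\sum_i c_i$ after $\alpha$, and $\bar\mu=\sum_i\bar c_i$ after $\bar\alpha$. By Hoeffding's inequality, $s$ deviates from its mean by $w$ or more with probability at most $2T^{-2}$.

We first describe a procedure that ends in one of two absorbing *verdict* states, one for each action.

ii) *Choice of a grid:* For $j=0,1,2$, grid $j$ cuts the line into half-open cells of length $12w$ at the points $4w(j+3\mathbb Z)$. A count *excludes* a grid if it is at distance less than $2w$ from one of that grid's cut points. Each count excludes at most one grid.

The initial state performs $\alpha$. It passes to one of three states, recording a pair of grids that its count did not exclude. That state performs $\bar\alpha$ and selects a member of the pair that its own count does not exclude. The rest of the procedure is built in three copies, one for each grid.

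Call the selected grid *sound* if both $\mu$ and $\bar\mu$ are farther than $w$ from all its cut points. This has probability at least $1-4T^{-2}$.

iii) *Races:* The race $(f,\bar f)$ consists of two states, one for each action. A fair coin chooses between them on entry and after every step without an exit. On count $s$, the first state takes the *$\alpha$-exit* with probability $f(s)$, and the second takes the *$\bar\alpha$-exit* with probability $\bar f(s)$. If $p$ and $\bar p$ are the respective means, the race ends by the $\alpha$-exit with probability $p/(p+\bar p)$.

iv) *Comparison of cells:* Number the cells that meet $[0,n]$ from left to right, starting at $0$. There are at most $n/(12w)+2\le1/\Delta\le b^k$ of them. Write the number of the cell containing $s$ with $k$ digits in base $b$, most significant first. Let $x_j(s)$ be the $j$th digit, and put

$$h_j(s)=H^{2(x_j(s)-b)}.$$

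For $j=1,\dots,k$, run two races.

- In the race $(h_j,Hh_j)$, the $\alpha$-exit gives the verdict $\bar\alpha$. The other exit leads to the second race.
- In the race $(Hh_j,h_j)$, the $\bar\alpha$-exit gives the verdict $\alpha$. The other exit leads to the next digit, or to v) if $j=k$.

On a sound grid, the mean of $h_j$ equals $h_j(\mu)$ after $\alpha$, and $h_j(\bar\mu)$ after $\bar\alpha$, up to a relative error of $2T^{-1.9}$. The ratio $h_j(\mu)/(Hh_j(\bar\mu))$ is at least $H$ if $x_j(\mu)>x_j(\bar\mu)$, and at most $1/H$ otherwise. So the first race tests whether $x_j(\mu)>x_j(\bar\mu)$, with error at most $2/H$. Likewise, the second tests whether $x_j(\bar\mu)>x_j(\mu)$.

Except with probability $4k/H\le4\varepsilon^2$, the procedure thus gives the correct verdict if $\mu$ and $\bar\mu$ lie in different cells, and reaches v) if they lie in the same cell.

v) *Comparison within a cell:* Let $z(s)$ be the right endpoint of the cell containing $s$, and put $h(s)=e^{\theta(s-z(s))}$. A counter starts at $0$ and has a race $(h,h)$ at each integer position strictly between $-M$ and $M$. The $\alpha$-exit raises the counter by one, and the $\bar\alpha$-exit lowers it by one. Position $M$ gives the verdict $\bar\alpha$, and position $-M$ gives the verdict $\alpha$.

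Suppose that the grid is sound and that both means lie in the cell with right endpoint $z$. By symmetry, assume $c\ge\bar c$. Under $\alpha$, compare $p=E\,h(s)$ with

$$p_0=E\,e^{\theta(s-z)}=e^{-\theta z}\prod_i\big(1+(e^\theta-1)c_i\big).$$

The two integrands coincide when $|s-\mu|<w$. Since $z\ge\mu$, Hoeffding's lemma gives $E\,e^{2\theta(s-z)}\le e^{\theta^2n/2}\le T^{0.01}$. By the Cauchy–Schwarz inequality,

$$|p-p_0|\le2T^{-2}+(2T^{-1.99})^{1/2}\le T^{-0.9}.$$

Jensen's inequality and (11) give $p_0\ge T^{-0.1}$. The same estimates hold under $\bar\alpha$.

The derivative of $\log(1+(e^\theta-1)x)$ on $[0,1]$ is at least $1-e^{-\theta}\ge0.6\,\theta$. Because the teachers agree, this bound applies to every factor of the product. Therefore

$$\log(p/\bar p)\ge0.6\,\theta n\Delta-4T^{-0.8}\ge\theta n\Delta/2 .$$

By the gambler's ruin formula, the counter gives the wrong verdict with probability at most $(\bar p/p)^M\le\varepsilon^2$.

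vi) *Time and size:* By (11), every exit probability in every race is at least $T^{-0.1}$, whatever the count. On any grid, the counter is a simple random walk with constant bias, started at the midpoint. Its expected number of moves is at most $M^2$. The time $t_0$ needed to reach a verdict therefore satisfies

$$E\,t_0\le2+(2k+M^2)T^{0.1}\le T^{0.2}.$$

The verdict is wrong with probability at most $5\varepsilon^2+4T^{-2}$.

Finally, let every state return to the initial state with probability $\eta=T^{-1/2}$ at each step. The last such return before time $t$ occurred exactly $a$ steps earlier with probability at most $\eta$. Given this event, the state is distributed as that of the above procedure after $a$ steps. Hence, from every starting state,

$$\delta(t)\le(1-\eta)^t+\eta\,E\,t_0+5\varepsilon^2+4T^{-2}.$$

The first term is at most $e^{-\sqrt T}$ for $t\ge T$, and its average over $t<T$ is at most $T^{-1/2}$. The second is at most $T^{-0.3}$. Both criteria thus hold with error $\varepsilon/2$.

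The number of states is $4+2+3\cdot2\,(2k+2M-1)=12(k+M)$. The stated bounds follow from (10) and (11). ∎

**Proposition 6 (Main Theorem):** Let $g$ be a gap profile, let $\varepsilon\le1/100$, and let $T\ge(\varepsilon\Delta)^{-C_0}$. Under either criterion, (5) holds with constants depending only on $\varepsilon$.

If all $g_i$ equal $\Delta$, there are absolute constants $C_1,C_2>0$ such that

$$C_2\left[1+\frac{\lambda}{\Delta\sqrt{n\ell}}+\frac{\log(1/\Delta)}{\log(\rho+\log(1/\Delta))}\right]\le N^*\le C_1\left[1+\frac{\lambda}{\Delta\sqrt{n\ell}}+\frac{\log(1/\Delta)}{\log\rho}\right].$$

In particular, (6) holds for equal gaps when $\rho\ge\sqrt{\log(1/\Delta)}$.

*Proof:* The upper bounds follow from P.5 and the inequality $\log\log T\le(1+\log\lambda)\log\rho$.

P.5 also gives $N^*\le T$, so P.3 and P.4 apply to an optimal automaton. P.3 supplies the middle terms of the lower bounds. For the last terms, there is nothing to prove if $N^*\ge\log(1/\Delta)$. Otherwise, P.4 gives

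$$\log(1/\Delta)\le\log4+31N^*\log\big(\rho+\log(1/\Delta)\big).$$

Finally, $\rho+\log(1/\Delta)\le\log T$. ∎

**Proposition 7:** Under the hypotheses of P.6, suppose that $n\ge100\,C_0\log(1/(\varepsilon\Delta))$. Then (5) also describes the least number of states of a deterministic automaton that learns $D_0(g)$.

*Proof:* The lower bounds were proved on $D_0(g)$, so only the upper bound is needed.

First suppose that $T\le e^{n/50}$, and take the automaton of P.5. For each pair $(u,\beta)$, independently draw one successor from row $u$ of $F^\beta$ and fix it. This defines a deterministic automaton, with transition probabilities $P'_{uv}$.

For fixed $c\in[1/4,3/4]^n$, the mean of $P'_{uv}$ over this random choice is $P_{uv}$, and $\sum_\beta p_c(\beta)^2\le(3/4)^n$. Hoeffding's inequality gives

$$\Pr\{|P'_{uv}-P_{uv}|>T^{-3}/2\}\le2\exp\big(-\tfrac12T^{-6}(4/3)^n\big)\le2\exp\big(-\tfrac12e^{n/6}\big).$$

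A lattice of spacing $T^{-3}/(4n)$ in $[1/4,3/4]^n$ has $(2nT^3+1)^n=e^{O(n^2)}$ points. Since $C_0$, and hence $n$, is large, some choice of successors avoids all these events for every $u$, $v$, and lattice point. Both $P_{uv}$ and $P'_{uv}$ have partial derivatives bounded by $1$ in absolute value. They therefore differ by at most $T^{-3}$ on the whole cube.

It follows that $\delta(t)$ changes by at most $tNT^{-3}\le1/T\le\varepsilon/2$ for $t\le T$, from every initial state. This proves (2). It also proves (3), by the Markov property applied at time $t-T$.

If $T>e^{n/50}$, apply the preceding argument with $T'=\lfloor e^{n/50}\rfloor\ge(\varepsilon\Delta)^{-C_0}$. Criteria (2) and (3) at $T'$ together imply both at $T$. Since $\log T'\asymp n$, the number of states is of order at most

$$1+\frac1{n\Delta}+\frac{\log(1/\Delta)}{\log n}\le2+\frac2{n\Delta},$$

and this is at most twice the right side of (5). ∎

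**Corollary 1:** For $g=(1/4,0,\dots,0)$ and $T\ge(4n/\varepsilon)^{C_0}$, we have $N^*\asymp1+\sqrt{n/\log T}$, with constants depending only on $\varepsilon$.

*Proof:* Put $\Delta=1/(4n)$ in (5). The middle term is $4\sqrt{n/\ell}$, and the last is at most $1+2\sqrt{n/\log T}$. ∎

**Corollary 2:** Let $n\ge28$, $g=(7/n,\dots,7/n)$, and $\tau\ge1$. Suppose that an $N$-state automaton has the following properties for every teacher set in $D_0(g)$:

- the eigenvalue $1$ of $P$ is simple;
- every other eigenvalue $z$ satisfies $|1-z|\ge1/\tau$;
- the stationary probability of the correct action is at least that of the unanimity strategy.

Then

$$\tau\ge\frac1{1001N}\exp\left(\frac{n}{(672N)^2}\right).$$

*Proof:* By (4), the stationary error is below $e^{-7}<0.001$. Put $T=\lceil1000N\tau\rceil$, $\eta=1/T$, and $G=\eta\sum_{t\ge0}(1-\eta)^tP^t$.

Conditioning on the first visit to $v$ shows that $G_{uv}\le G_{vv}$. Since $\pi G=\pi$, we also have $\pi_v\le G_{vv}$. For any state $u$ and any set $W$ of states, therefore,

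$$\sum_{v\in W}(G_{uv}-\pi_v)\le\operatorname{tr}G-1=\sum_{z\ne1}\frac{\eta}{1-(1-\eta)z}\le2N\tau\eta\le0.002 .$$

Here eigenvalues are counted with multiplicity, and we used $|1-(1-\eta)z|\ge1/\tau-\eta\ge 1/(2\tau)$.

Since $(1-\eta)^t\ge1/3$ for $t<T$, criterion (2) holds with $\varepsilon=1/100$. P.3 with $\Delta=7/n$ now gives $\log T\ge n/(672N)^2$, and $T\le1001N\tau$. ∎

**Corollary 3:** For every $n$, an $N$-state automaton that learns $D(g)$ with error $\varepsilon$ in time $T\ge\max\{N,1/\varepsilon\}$ satisfies (7). Conversely, there is an absolute constant $C_3$ such that, if $N\ge C_3$ and $n\ge(\lambda/\Delta)^2$, then $N$ states suffice whenever

$$\log T\ge\lambda\,\Delta^{-C_3/N}+C_0\log\frac1{\varepsilon\Delta}.$$

*Proof:* The first assertion restates P.4. For the second, take $C_3=4C_1$. Then $\rho\ge\Delta^{-C_3/N}$, and the bound of P.5 is at most $C_1(2+N/C_3)\le N$. ∎
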